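# Distributed $k$-Means with an Optimal Trade-off between Rounds and Coordinator Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study metric $k$-means when $n$ points are split arbitrarily among $m$ machines and a coordinator can receive only a limited number of points per round. For every $r\ge2$, we give an $r$-round algorithm that, at constant confidence, receives $O((k/r+\log r)(n/k)^{1/r})$ points per round. Given a centralized $\beta$-approximation algorithm, it returns $k$ centers with approximation factor $50\beta+30$. It also returns $O_\gamma(k)$ centers with factor $4+\gamma$, for any fixed $\gamma>0$. This improves on the SOCCER algorithm of Hess, Visbord and Sabato, which needs a larger capacity, and whose approximation factor and number of centers both grow linearly with the number of rounds. We prove that our capacity is optimal up to an absolute constant whenever $k\ge 2r\ln(2r)$, among all algorithms that access points through distances. In particular, for $k\ge\ln n$, capacity $O(k)$ corresponds to $\Theta(\log(n/k)/\log\log(n/k))$ rounds, regardless of the aspect ratio. For few machines and fixed $r<k$, we show that the optimal capacity for finding $O(k)$ good centers is $\Theta(km^{1/r})$.

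## 1 Introduction

A dataset that is spread over many devices can be clustered by letting a coordinator collect a few points, broadcast what it has learned, and repeat. Two resources limit this process. One is the number of rounds, each of which forces the devices to synchronize. The other is the *capacity*, the number of points that the coordinator receives in a round.

Hess, Visbord and Sabato (2022) gave a trade-off between these resources for $k$-means. With capacity $\tilde O(kn^\epsilon)$, their algorithm SOCCER stops after $I=O(1/\epsilon)$ rounds. It selects about $Ik$ centers and has approximation factor $I(80\beta+44)$, where $\beta$ is the factor of a centralized black box. A weaker coordinator therefore leads to a weaker guarantee on the clustering, as well as to more rounds. Their result also leaves open how much capacity is necessary.

We propose the algorithm CURL (Clocks, Uploads, Rates, Levels), whose approximation factor and output size do not depend on the number of rounds. Every point draws one exponential random variable, which assigns it a radius. Any set of centers that comes within a few radii of every point has low cost. This is a condition on the final set alone, so errors do not accumulate over rounds.

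The radii are known only up to a common scale, which depends on the optimal cost. CURL handles all scales at once by keeping a sampling rate for each scale, and damping the rate wherever centers have just been found. The damping saves a factor of $r$ in capacity, which is what is needed to meet our lower bound.

**Our contribution.** We determine the optimal capacity for $r$-round constant-factor metric $k$-means to be $\Theta((k/r)(n/k)^{1/r})$ for all $k\ge2r\ln(2r)$ (Theorems 4.1 and 8.1). We also give a bound that depends on $m$ instead of $n$ and is optimal for fixed $r$ (Theorem 7.1). The results are theoretical, and the constants in the communication bounds are large. All proofs are in the appendix.

## 2 Related work

The closest results are SOCCER and its predecessor by Ene, Im and Moseley (2011). The latter obtains a constant factor in $O(1/\epsilon)$ rounds, but selects and broadcasts $\Omega(kn^\epsilon\log n)$ points. Both algorithms alternate between sampling and discarding points, a scheme generalized by Kumar et al. (2015).

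The round bounds for $k$-means‖ (Bahmani et al., 2012; Makarychev, Reddy and Shan, 2020) depend on the ratio $\Gamma$ between the optimal 1-means and $k$-means costs. This ratio is not bounded by any function of $n$. Rozhoň (2020) showed that $O(\log\Gamma/\log\log\Gamma)$ rounds suffice with $k$ samples per round, and that this is tight for that algorithm. Our upper bound does not involve $\Gamma$, and our lower bound is not specific to one algorithm.

Coreset protocols such as that of Balcan, Ehrlich and Liang (2013) take few rounds, but collect at least $k$ points from each machine. Chen et al. (2016) and Cohen-Addad et al. (2026) nearly minimize the total number of bits for Euclidean data, the latter while building $(1+\epsilon)$-coresets. The round bounds of their broadcast protocols grow with $n$.

Constant factors in constantly many rounds are also known in the massively parallel model. Examples are an observation of Ghaffari reported by Rozhoň (2020, Section 3.3), and the Euclidean algorithm of Czumaj et al. (2026). In that model the machines communicate with each other, so the total traffic is not limited by the capacity of one party. Braverman and Oshman (2017) proved a trade-off with dependence $m^{1/r}$ for $m$-party set disjointness.

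We use several existing ideas:

- Our subroutine Greedy is the weighted farthest-first traversal of Dyer and Frieze (1985), run with random weights; see also Gonzalez (1985).
- Opening centers with distance-dependent probabilities, and arguing through the cores of optimal clusters, go back to Meyerson (2001) and Aggarwal, Deshpande and Kannan (2009).
- Makarychev et al. (2020) use exponential clocks to parallelize $k$-means++.
- The count of surviving points in Theorem 7.1 follows the sampling lemma of Karger, Klein and Tarjan (1995).
- The final reduction to $k$ centers is the standard one (Guha et al., 2003).

## 3 Setting and notation

The dataset $X$ consists of $n\ge k$ points in a space with metric $\rho$. Duplicates are allowed and are treated as separate points. Write $\rho(x,C)=\min_{c\in C}\rho(x,c)$, with $\rho(x,\emptyset)=\infty$, and
$$\mathsf{cost}(S,C)=\sum_{x\in S}\rho(x,C)^2 .$$
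Fix an optimal set $\mathrm{OPT}\subseteq X$ of at most $k$ centers, together with its partition of $X$ into clusters, and let $\Phi=\mathsf{cost}(X,\mathrm{OPT})$.

A $\beta$-approximation algorithm $\mathcal A$ receives a multiset $Y$, given as points with multiplicities. It returns at most $k$ points of $Y$ whose cost on $Y$ is within a factor $\beta$ of the best such choice.

Machine $j\in[m]$ holds a part $X_j$ of an arbitrary partition of $X$. In a *round*, the machines simultaneously upload points to the coordinator, which may then broadcast. Every upload phase counts as a round, including the last. As in Hess et al. (2022), communication is measured in points, a broadcast is counted once, and messages may also contain numbers. A party can evaluate $\rho$ only between points that it owns or has received. The output consists of points received by the coordinator.

## 4 The guarantees of CURL

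Given $r\ge 2$, a confidence parameter $\delta\in(0,1)$ and an accuracy parameter $\gamma\in(0,1]$, set
$$\lambda=\ln\frac5\delta,\qquad K=\Big\lceil 1100\,(8/\gamma)^3(k+\lambda)\Big\rceil,\qquad H=\frac Kr+\ln r+\lambda,\qquad b=4\Big(\frac nk\Big)^{1/r}.$$

**Theorem 4.1.** *CURL uses $r$ rounds and outputs sets $C_{\rm out}$ and $C_+$. For every dataset and every partition, with probability at least $1-\delta$:*

- *$|C_{\rm out}|\le k$ and $\mathsf{cost}(X,C_{\rm out})\le(50\beta+30)\,\Phi$;*
- *$|C_+|\le K$ and $\mathsf{cost}(X,C_+)\le(4+\gamma)\,\Phi$;*
- *in each round, the coordinator receives at most*
$$8bH=O\Big(\Big(\frac{k+\log(1/\delta)}{\gamma^3 r}+\log\frac r\delta\Big)\Big(\frac nk\Big)^{1/r}\Big)$$
*points;*
- *in each round, the coordinator broadcasts at most $K$ points.*

Each transmitted point carries at most two numbers. In the last round, each machine also reports one count per broadcast center, and the coordinator only needs the sums of these counts. Reducing the output of SOCCER to $k$ centers requires such counts as well, but in an additional round. The set $C_+$ needs neither the counts nor $\mathcal A$.

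To compare with Theorem 4.1 of Hess et al. (2022), take $\gamma=1$ and $r=\lceil1/\epsilon\rceil$. Let $\Lambda=\log(1.1k/(\epsilon\delta))$, and let $I$ be the number of rounds used by SOCCER.

| | SOCCER | CURL |
|---|---|---|
| Worst-case rounds | $\lceil1/\epsilon\rceil$ | $\lceil1/\epsilon\rceil$ |
| Centers | $I(k+9\Lambda)$ | $k$ |
| Approximation factor | $I(80\beta+44)$ | $50\beta+30$ |
| Points received per round | $72kn^\epsilon\Lambda$ | $O\big((\epsilon k+\log\frac2{\epsilon\delta})(n/k)^\epsilon\big)$ |
| Points broadcast per round | $k+9\Lambda$ | $O(k+\log\frac1\delta)$ |

The first entry is what the recursion in their proof gives when the final upload is counted. Their statement has the smaller bound $I<1/\epsilon-1$, which Theorem 8.1 rules out in general. SOCCER retains two advantages: it may stop early on easy data, and its constants in the communication bounds are smaller.

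Theorem 4.1 also saves rounds when the coordinator is small. Let $k\ge\ln n$, and let $\delta$ and $\gamma$ be constants. For large $n/k$, choosing $r=\lceil2\ln(n/k)/\ln\ln(n/k)\rceil$ gives $(n/k)^{1/r}\le\sqrt{\ln(n/k)}$, and hence capacity $O(k)$. By Theorem 8.1, this number of rounds is optimal for that capacity, up to a constant factor.

## 5 The CURL algorithm

Each point $x$ draws an independent *clock* $E_x\sim\mathrm{Exp}(1)$ and keeps it throughout. Its *score* with respect to a set $C$ is
$$s(x,C)=\rho(x,C)^2/E_x .$$
When $C=\emptyset$, all scores are infinite, and "highest score" means smallest clock. Almost surely there are no other ties between positive scores. When a point $c$ is added to $C$, its *label* is its score just before the addition.

The subroutine $\mathrm{Greedy}(S)$ starts with $C=\emptyset$ and repeatedly adds the point of $S$ with the highest score. It stops after $K$ additions, or earlier if all scores in $S$ are zero.

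CURL maintains a set $C$ of centers and a *level* $\ell_x$ for each point. The level is the lower bound on $E_x$ that is implied by the centers chosen so far. Round $t$ has a *rate function* $p_t:(0,\infty)\to[0,\infty)$. The function $p_1$ is constant, and we give it the same value at $\infty$. Let $a_x$ be the level of $x$ at the start of the current round $t$. The point $x$ is *eligible* if
$$s(x,C)>0\quad\text{and}\quad E_x\le a_x+p_t(s(x,C)).$$

---

**Algorithm 1: CURL**

1. Set $C\leftarrow\emptyset$, $\ell_x\leftarrow0$ for all $x$, $p_1\equiv bH/n$, and $\theta=e^{-r/K}$.
2. For $t=1,\dots,r-1$:
   - (a) The machines set $a_x\leftarrow\ell_x$ and upload the set $P_t$ of eligible points, each with $E_x$ and $a_x$. If $P_1=\emptyset$, abort.
   - (b) The coordinator performs a sequence of *steps*. In a step, it picks the currently eligible point of $P_t$ with the highest score and adds it to $C$. The *value* of the step is the label of this point. If no point is eligible, the step has no pick and has value $0$. The sequence ends after a step with no pick, or after $K$ picks.
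   - (c) The coordinator broadcasts the picks, in order, with their clocks.
   - (d) The machines replay the steps. For the first step of round 1, with pick $c$, they set $\ell_x\leftarrow E_c$ for all $x$. For any other step, with value $v$ and with center set $C'$ just before it, they set
   $$\ell_x\leftarrow\max\Big\{\ell_x,\ \sup_{u\ge v,\ u>0}\min\big(a_x+p_t(u),\ \rho(x,C')^2/u\big)\Big\}.\tag{1}$$
   - (e) Let $g_t(u)$ be the number of labels of round $t$ that exceed $u$. All parties set
   $$p_{t+1}(u)=\begin{cases}b\,\theta^{g_t(u)}\,p_t(u)&\text{if }g_t(u)<K,\\ 0&\text{otherwise.}\end{cases}$$
3. In round $r$, the machines upload
$$P_r=\{x:\ \text{some }u>0\text{ satisfies }u\ell_x<\rho(x,C)^2\text{ and }p_r(u)\ge1\}.$$
They assign every other point to a nearest center in $C$, and report how many points are assigned to each center.
4. Let $Y$ be the multiset consisting of $P_r$ and of the centers in $C$ with the reported multiplicities. Return $C_{\rm out}=\mathcal A(Y,k)$ and $C_+=\mathrm{Greedy}(C\cup P_r)$.

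---

The machines compute distances only to broadcast points, of which there are at most $(r-1)K$.

The update in (e) is the source of the optimal capacity. Multiplying all rates by $b$ would lead to about $bK$ uploads per round. With damping, the $i$-th step of a round is responsible for about $b\theta^{i-1}$ uploads in the next round, and these terms sum to about $bK/r$. On the other hand, only scores above $\Theta(\Phi/K)$ matter for the cost, and fewer than $K$ picks in the *entire run* have such labels. At those scores the total damping is at most a factor of $e^r$, which is absorbed by the constant in $b$.

## 6 Main lemma

In the following lemma, $C$ is the set of centers after round $r-1$.

**Lemma 6.1.** *With probability at least $1-\delta$, CURL does not abort, and:*

1. *$|P_t|\le8bH$ for every $t\in[r]$;*
2. *$C_+$ contains a set $T$ of at most $k$ points with $\mathsf{cost}(X,T)\le(4+\gamma)\Phi$;*
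3. *$\mathsf{cost}(X\setminus P_r,C)\le11\Phi$.*

Part 1 bounds the capacity. Part 2 says that the coordinator has received a good solution. Part 3 says that $Y$ is close enough to $X$ for the coordinator to find a good solution without another round. The lemma is proved in Appendix A.1, and Theorem 4.1 is deduced from it in Appendix A.2.

## 7 Beyond worst-case: few machines

The capacity in Theorem 4.1 is necessary when each machine holds a single point. When machines hold many points, $n/k$ can be replaced by $m$, with no loss in the factor $4+\gamma$.

**Theorem 7.1.** *For every $r\ge1$ there is an $r$-round algorithm that outputs at most $K$ centers and broadcasts at most $K$ points per round, with the following guarantee. With probability at least $1-\delta$, its cost is at most $(4+\gamma)\Phi$, and the coordinator receives at most $16(K+\ln r)\,m^{1/r}$ points per round. The only messages are points with their clocks. On the same event, one further round of counts yields $k$ centers of cost at most $(30\beta+15)\Phi$.*

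For example, two rounds and $O(k\sqrt m)$ transmitted points suffice to find $O(k)$ good centers, however large the dataset is. The proof is in Appendix A.3.

## 8 Lower bounds

The next theorem holds even if broadcasts, computation and the number of output centers are unlimited. It also allows unlimited interaction between rounds, through messages that contain no points.

**Theorem 8.1.** *There is an absolute constant $c>0$ with the following property. Suppose that on every input with parameters $n,m,k$, with probability at least $1/2$, an $r$-round algorithm receives at most $L$ points per round and achieves a finite approximation factor.*

1. *If $m=n\ge k\ge2r\ln(2r)$, then $L\ge c\,(k/r)(n/k)^{1/r}$.*
2. *If $k\ge r+1$ and $n\ge mk$, then $L\ge c\,(k/r^2)\,m^{1/r}$.*

For constant $\delta$ and $\gamma$, part 1 matches Theorem 4.1 up to a constant that does not depend on $r$. Part 2 matches Theorem 7.1 for fixed $r$. Both parts use the assumption that points are accessed through distances, so they do not apply to protocols that hash Euclidean coordinates. The proof is in Appendix A.4.

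## 9 Conclusion

A small coordinator requires more rounds, but it does not require a worse clustering. For $k\ge2r\ln(2r)$, capacity $\Theta((k/r)(n/k)^{1/r})$ is necessary for any finite approximation factor in $r$ rounds, and is sufficient for a constant factor with $k$ centers. The exact dependence on $r$ for few machines remains open. It would also be useful to find a version of CURL with practical constants.

## A Appendix

We use the following Chernoff bounds for a sum $W$ of independent Bernoulli variables.

- If $\mathbb EW\le\mu$, then $\mathbb P[W\ge(1+y)\mu]\le e^{-y^2\mu/3}$ for $y\in(0,1]$, and $\mathbb P[W\ge d]\le(e\mu/d)^d$ for integers $d\ge1$.
- If $\mathbb EW\ge\mu$, then $\mathbb P[W\le\mu/2]\le e^{-\mu/8}$.

### A.1 Proof of Lemma 6.1

We first establish three auxiliary lemmas. Define
$$v_*=11\Phi/K,\qquad R_x=\sqrt{v_*E_x},\qquad \eta=\gamma/8 .$$
Thus $s(x,C)>v_*$ if and only if $\rho(x,C)>R_x$. Call $x$ an *outlier* if $\rho(x,\mathrm{OPT})>R_x/3$.

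**Lemma A.1.** *With probability at least $1-2\delta/5$, the following event $\mathcal E$ holds.*

- *(a) There are at most $0.9K$ outliers.*
- *(b) Every $Q\subseteq X$ that satisfies $\rho(x,Q)\le7R_x$ for all $x\in X$ contains a set $T$ of at most $k$ points with $\mathsf{cost}(X,T)\le(4+\gamma)\Phi$.*

*Proof.* (a) If $\Phi=0$, there are no outliers. Otherwise, each $x$ is independently an outlier with probability at most $9\rho(x,\mathrm{OPT})^2/v_*$. These bounds sum to $9K/11$. By the Chernoff bound with $y=0.1$, part (a) fails with probability at most $e^{-3K/1100}\le\delta/5$.

(b) Let $A$ be a nonempty optimal cluster, with center $o_A$ and cost $\Phi_A$. Its core is
$$A'=\{y\in A:\ \rho(y,o_A)^2\le(1+\eta)\Phi_A/|A|\}.$$
By Markov's inequality, $|A'|\ge\eta|A|/(1+\eta)$. The variables $Z_A=|A'|\min_{y\in A'}E_y$ are independent and $\mathrm{Exp}(1)$. Since $\mathbb Ee^{Z_A/2}=2\le e$, we have $\sum_AZ_A\le2(k+\lambda)$ with probability at least $1-e^{-\lambda}=1-\delta/5$. Assume that this holds.

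Apply the hypothesis on $Q$ to the point of $A'$ with the smallest clock. This gives
$$\sqrt{|A|}\,\rho(o_A,Q)\le\sqrt{1+\eta}\,\Big(\sqrt{\Phi_A}+7\sqrt{v_*Z_A/\eta}\Big).$$
By the choice of $K$,
$$\frac{49v_*}{\eta}\sum_AZ_A\le\frac{1078(k+\lambda)\Phi}{K\eta}\le\eta^2\Phi .$$
Minkowski's inequality now gives $\big(\sum_A|A|\rho(o_A,Q)^2\big)^{1/2}\le(1+\eta)^{3/2}\sqrt\Phi$.

Let $T$ consist of a nearest point of $Q$ to each $o_A$. A second use of Minkowski's inequality gives
$$\sqrt{\mathsf{cost}(X,T)}\le\big(1+(1+\eta)^{3/2}\big)\sqrt\Phi\le(2+\gamma/5)\sqrt\Phi ,$$
because $(1+\eta)^{3/2}\le1+1.6\eta$ for $\eta\le1/8$. Finally, $(2+\gamma/5)^2\le4+\gamma$. ∎

Consider a sequence of points of a set $S\subseteq X$, and let $C_{<c}$ denote the points that precede $c$ in it. The label of $c$ is $s(c,C_{<c})$. The sequence is *regular for $S$* if, for every $c$ in the sequence and every $x\in S$,
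$$\rho(x,c)<\rho(x,C_{<c})\ \Longrightarrow\ E_c\le4E_x .$$

A set *covers* $x$ if it contains a point $c$ with $\rho(x,c)\le R_x$ and $R_c\le2R_x$. Starting at $x$ and moving to a covering point at most three times, we travel at most
$$R_x+2R_x+4R_x=7R_x.\tag{2}$$

**Lemma A.2.** *On $\mathcal E$, the following hold for every $S\subseteq X$.*

- *(a) A sequence that is regular for $S$ has at most $0.901K$ labels greater than $v_*$.*
- *(b) Such a sequence covers every $x\in S$ that is within distance $R_x$ of it.*
- *(c) $\mathrm{Greedy}(S)$ covers every point of $S$.*

*Proof.* (a) Suppose that two non-outliers $c,c'$ in the same optimal cluster have labels above $v_*$, and that $c$ comes first. Then
$$R_{c'}<\rho(c,c')\le(R_c+R_{c'})/3 .$$
Hence $R_c>2R_{c'}$, which implies $E_c>4E_{c'}$. It also follows that $2\rho(c,c')<R_c<\rho(c,C_{<c})$. By the triangle inequality, $\rho(c',C_{<c})>\rho(c',c)$. This contradicts regularity. So there are at most $k+0.9K\le0.901K$ labels above $v_*$.

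(b) Let $c$ be the earliest point of the sequence among those nearest to $x$. Then $\rho(x,c)<\rho(x,C_{<c})$, and so $R_c\le2R_x$.

(c) We first check that the greedy sequence is regular. Its first point has the smallest clock in $S$. For a later point $c$, the inequality $\rho(x,c)<\rho(x,C_{<c})$ implies $\rho(c,C_{<c})<2\rho(x,C_{<c})$. Since $c$ has the highest score, $E_c\le4E_x$.

If Greedy stops early, all final scores are zero. Otherwise it has $K$ nonincreasing labels, and by (a) the last is at most $v_*$. In both cases every final score is at most $v_*$, so (b) applies. ∎

We now turn to CURL. By induction, every $p_t$ is a nondecreasing, right-continuous step function. Within a round, scores only decrease, so the set of eligible points only shrinks. Therefore each pick is the highest-scoring eligible point of *all of $X$*, and the values of the steps in a round are nonincreasing.

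The *history* records the outcome of each step so far, including the clocks of the picks. It determines $C$, all levels and all rates. It does not record which other points were uploaded.

Fix a step other than the very first, and let $C$ and $\ell_x$ denote the state before it. For $v\ge0$, let $h_x(v)$ be the right-hand side of (1). Consider the function
$$f_x(u)=\min\big(a_x+p_t(u),\ \rho(x,C)^2/u\big).$$
It is right-continuous, has finitely many jumps, all upward, is constant near $0$, and tends to $0$ at infinity. Hence the supremum in (1) is attained, and $h_x$ is continuous and nonincreasing, with $h_x(\infty)=\ell_x$.

As $v$ falls from $\infty$ to $0$, the vector $(h_x(v))_{x\in X}$ traces a continuous nondecreasing path that is determined by the history. We call this the *path* of the step. The path of the very first step raises all levels together from $0$ to $bH/n$. We regard an abort as a first step with no pick.

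**Lemma A.3.** *The following hold almost surely.*

- *(a) Each step raises the levels along its path until the level of some $c\notin C$ reaches $E_c$, and then picks $c$. If this never happens, the step follows the whole path and has no pick.*
- *(b) Given the history, the variables $E_x-\ell_x$ for $x\notin C$ are independent and $\mathrm{Exp}(1)$.*
- *(c) Fix an initial part of the next path, determined by the history, along which $\sum_x\ell_x$ would grow by $z$. Let $D$ be the actual growth in this part, and let $J$ indicate a pick in it. Given the history, $(D,J)$ is distributed as $(\min(Z,z),\mathbf 1[Z\le z])$, where $Z\sim\mathrm{Exp}(1)$.*
- *(d) The sequence of all picks of CURL is regular for $X$.*

*Proof.* We prove (a)–(c) by induction over the steps. Part (b) holds initially, and (a) is immediate for the first step.

In a later step, $E_x>\ell_x$ for $x\notin C$. For such $x$ and for $v>0$, we claim that
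$$E_x\le h_x(v)\iff x\text{ is eligible and }s(x,C)\ge v .$$
If $E_x\le f_x(u)$ for some $u\ge v$, then $s(x,C)\ge u$, and $x$ is eligible because $p_t$ is nondecreasing. For the converse, take $u=s(x,C)$. The claim and the continuity of $h_x$ give (a).

By (a), the only thing that a step reveals about the clock of an unpicked point is that it exceeds the new level. Memorylessness therefore preserves (b).

The levels of points in $C$ do not change. So by (b), the probability that no clock is reached while the levels grow by amounts $z_x$ is $\exp(-\sum_xz_x)$. This gives (c).

For (d), note that the first pick has the smallest clock in $X$. Let $c$ be a later pick, and suppose $\rho(x,c)<\rho(x,C_{<c})$. Then $x\notin C_{<c}$, and every nonempty $C'\subseteq C_{<c}$ satisfies
$$\rho(c,C')\le\rho(c,x)+\rho(x,C')\le2\rho(x,C').$$
After the first step, $\ell_c=\ell_x$ and $a_c=a_x=0$. If $a_c\le4a_x$, then for all $u>0$,
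$$\min\big(a_c+p_t(u),\ \rho(c,C')^2/u\big)\le4\min\big(a_x+p_t(u),\ \rho(x,C')^2/u\big).$$
By (1) and induction, the inequalities $\ell_c\le4\ell_x$ and $a_c\le4a_x$ persist up to and including the step that picks $c$. After that step, $E_c=\ell_c\le4\ell_x\le4E_x$. ∎

**Proof of Lemma 6.1.**

*Part 1.* Let $C_t$ be the set of centers after round $t$, and let $a_x^t$ be the level of $x$ at the start of round $t$. For $1\le t<r$, define
$$q_x=\sup\{p_{t+1}(u):\ u>0,\ u\,a_x^{t+1}<\rho(x,C_t)^2\},$$
where the supremum of the empty set is $0$. For $i\ge0$, let $\Delta_{x,i}$ be the growth of $\ell_x$ in step $i+1$ of round $t$, or $0$ if there is no such step. Put $\Delta_i=\sum_x\Delta_{x,i}$. We claim that
$$q_x\le b\sum_{i\ge0}\theta^i\Delta_{x,i}.\tag{3}$$

Take $u$ as in the definition of $q_x$, with $p_{t+1}(u)>0$, and let $g=g_t(u)$. Then $g<K$, so step $g+1$ of round $t$ exists and has value at most $u$. It is not the very first step, whose value is infinite. Just after this step, (1) gives
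$$\ell_x\ge\min\big(a_x^t+p_t(u),\ \rho(x,C_t)^2/u\big).$$
The second term exceeds $a_x^{t+1}$, which is at least $\ell_x$. Hence $\ell_x\ge a_x^t+p_t(u)$, that is, $p_t(u)\le\sum_{i\le g}\Delta_{x,i}$. Multiplying by $b\theta^g$, and using $\theta^g\le\theta^i$ for $i\le g$, proves (3).

By Lemma A.3(c), each $\Delta_i$ is stochastically dominated by $\mathrm{Exp}(1)$, conditionally on the preceding history. Therefore
$$\mathbb E\exp\Big(\frac12\sum_i\theta^i\Delta_i\Big)\le\prod_{i\ge0}\frac1{1-\theta^i/2}\le\exp\Big(\frac1{1-\theta}\Big)\le e^{1+K/r}\le e^H .$$
By Markov's inequality and (3), except with probability $e^{-H}$,
$$\sum_xq_x\le4bH.\tag{4}$$

If $t+1=r$, then every $x\in P_r$ has $q_x\ge1$, so (4) gives $|P_r|\le4bH$.

If $t+1<r$, take $x\in P_{t+1}$ and $u=s(x,C_t)>0$. Then $ua_x^{t+1}<uE_x=\rho(x,C_t)^2$, so eligibility implies $E_x-a_x^{t+1}\le q_x$. By Lemma A.3(b), given the history, these latter events are independent and have probabilities at most $q_x$. Thus, under (4), $|P_{t+1}|>8bH$ has conditional probability at most $e^{-4bH/3}\le e^{-H}$.

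The same bound holds for $|P_1|$, which is binomial with mean at most $bH$. The algorithm aborts with probability $e^{-bH}\le e^{-H}$. In total, part 1 fails or the algorithm aborts with probability at most $2re^{-H}\le2\delta/5$.

*Part 2.* Assume that $\mathcal E$ holds and that there is no abort. Let $C=C_{r-1}$, and let $\ell_x$ denote the final level. By Lemmas A.3(d) and A.2(a), every $u>v_*$ satisfies $\sum_tg_t(u)<K$. For such $u$,
$$p_r(u)\ge\frac{bH}{n}\,b^{r-1}\theta^K=\Big(\frac4e\Big)^r\frac Hk\ge\Big(\frac4e\Big)^r\frac1r\ge1 .$$
The last inequality holds because $\ln(4/e)>1/e\ge(\ln r)/r$.

By the definition of $P_r$, every $x\notin P_r$ thus has $\rho(x,C)^2\le u\ell_x$ for all $u>v_*$. Hence
$$\rho(x,C)^2\le v_*\ell_x\le R_x^2\qquad\text{for all }x\notin P_r.\tag{5}$$
By Lemma A.2(b), $C$ covers $X\setminus P_r$, and so $C\cup P_r$ covers $X$. By Lemma A.2(c), $C_+$ covers $C\cup P_r$. Part 2 now follows from (2) and Lemma A.1(b).

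*Part 3.* Call the portion of a path with $v>v_*$ its *high part*. The entire path of the very first step counts as high. Let $\ell_x^{\rm hi}$ be the total growth of $\ell_x$ in high parts. Under the assumptions of part 2, we claim that
$$\rho(x,C)^2\le v_*\ell_x^{\rm hi}\qquad\text{for all }x\notin P_r.\tag{6}$$

If $\ell_x$ grows only in high parts, this is (5). Otherwise $v_*>0$. Consider the first step in which $\ell_x$ grows outside the high part, and let $C'$ be the set of centers before it. All earlier growth was high, so $h:=h_x(v_*)\le\ell_x^{\rm hi}$. Since the level grows further, some $u<v_*$ has $a_x+p_t(u)>h$. By monotonicity, $a_x+p_t(v_*)>h$. But
$$h\ge\min\big(a_x+p_t(v_*),\ \rho(x,C')^2/v_*\big).$$
Therefore $\rho(x,C)^2\le\rho(x,C')^2\le v_*h$, which proves (6).

It remains to bound $\sum_x\ell_x^{\rm hi}$. Let $(D_j,J_j)$ be the pair from Lemma A.3(c) for the high part of the $j$-th step of the run. Given the preceding history,
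$$\mathbb E\big[e^{D_j/10}\,0.9^{J_j}\big]=\int_0^z0.9\,e^{-0.9y}\,dy+e^{-0.9z}=1 .$$
There are at most $rK$ steps, so the product of these factors over the run has mean $1$. By Markov's inequality, except with probability $e^{-\lambda}=\delta/5$,
$$\sum_x\ell_x^{\rm hi}=\sum_jD_j\le10\ln(10/9)\sum_jJ_j+10\lambda .$$
On $\mathcal E$ we have $\sum_jJ_j\le0.901K$, so the right-hand side is at most $1.06\cdot0.901K+0.01K\le K$. Summing (6) gives $\mathsf{cost}(X\setminus P_r,C)\le v_*K=11\Phi$.

The failure probabilities are $2\delta/5$ for part 1, $2\delta/5$ for $\mathcal E$, and $\delta/5$ for the last bound. They sum to $\delta$. ∎

### A.2 Proof of Theorem 4.1

The bounds on the rounds, the output sizes and the broadcasts hold by construction. The capacity bound and the cost of $C_+$ follow from parts 1 and 2 of Lemma 6.1.

To bound the cost of $C_{\rm out}$, suppose that a multiset $Y$ is obtained by moving the points of $X$, with total squared movement at most $M$. By Minkowski's inequality, $\sqrt{\mathsf{cost}(X,U)}$ and $\sqrt{\mathsf{cost}(Y,U)}$ differ by at most $\sqrt M$ for every nonempty $U$. Hence, for any set $T$ of at most $k$ points of $Y$,
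$$\sqrt{\mathsf{cost}(X,\mathcal A(Y,k))}\le\sqrt M+\sqrt\beta\,\Big(\sqrt M+\sqrt{\mathsf{cost}(X,T)}\Big).\tag{7}$$

By part 3 of Lemma 6.1, we may take $M=11\Phi$. Every point of $C\cup P_r$ occurs in $Y$, since each center is assigned to itself. We may therefore use the set $T$ from part 2, which has $\mathsf{cost}(X,T)\le5\Phi$. By (7) and the Cauchy–Schwarz inequality,
$$\mathsf{cost}(X,C_{\rm out})\le(3.32+5.56\sqrt\beta)^2\,\Phi\le8.88\,(3.32+5.56\beta)\,\Phi\le(50\beta+30)\,\Phi.\qquad∎$$

### A.3 Proof of Theorem 7.1

*The algorithm.* The points draw clocks as before, and each machine computes $\mathrm{Greedy}(X_j)$. Let $V_1$ be the union of these sets, so that $|V_1|\le mK$.

In round $t\in[r]$, each point of $V_t$ is uploaded with probability $\alpha_t=m^{t/r-1}$, using a fresh coin. Let $P_t$ be the uploaded set, and note that $P_r=V_r$. For $t<r$, the coordinator broadcasts the sequence $G_t=\mathrm{Greedy}(P_t)$ with its clocks, and the machines keep
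$$V_{t+1}=\{x\in V_t:\ \mathrm{Greedy}(P_t\cup\{x\})\ne G_t\}.$$
Membership can be tested from $G_t$ alone. A point changes the sequence exactly when it outranks the pick at some step, or when the run stopped early and its final score is positive.

The output is $G=\mathrm{Greedy}(G_1\cup\dots\cup G_{r-1}\cup V_r)$.

*Cost.* Assume $\mathcal E$, and apply Lemma A.2(c) three times:

1. $V_1$ covers $X$.
2. Each $y\in V_1$ either lies in $V_r$, or is dropped in some round $t$. In the latter case it is covered by $\mathrm{Greedy}(P_t\cup\{y\})=G_t$.
3. $G$ covers $G_1\cup\dots\cup G_{r-1}\cup V_r$.

By (2) and Lemma A.1(b), $G$ contains a set of at most $k$ points of cost at most $(4+\gamma)\Phi$.

For the last claim of the theorem, broadcast $G$, move every point to its nearest point of $G$, and collect the counts. Inequality (7) with $M=5\Phi$ bounds the resulting cost by $5(1+2\sqrt\beta)^2\Phi\le(30\beta+15)\Phi$.

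*Capacity.* Fix the clocks and $V_t$, and reveal the coins of round $t$ only as Greedy needs them. At each step, scan the points of $V_t$ with positive score, from highest to lowest. Reveal unexposed coins until an uploaded point appears. This point is the pick, and its score is zero from then on. Thus at most $K$ revealed coins are successes, and every point of $V_{t+1}$ is a revealed failure.

Let $K'=K+\ln r$ and $N=\lceil8K'/\alpha_t\rceil$. If $|V_{t+1}|\ge N$, then the first $N$ revealed coins contain at most $K$ successes. By the Chernoff bound, this has probability at most $e^{-K'}$.

Otherwise $|V_{t+1}|<8K'/\alpha_t$, and $|P_{t+1}|$ has conditional mean at most $8K'm^{1/r}$. It exceeds $16K'm^{1/r}$ with probability at most $e^{-K'}$. The same holds for $|P_1|$, whose mean is at most $Km^{1/r}$.

These failure probabilities sum to at most $2re^{-K'}\le2\delta/5$. Adding the failure probability of $\mathcal E$ completes the proof. ∎

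### A.4 Proof of Theorem 8.1

All our inputs place the points on at most $k$ *locations* at mutual distance $1$, so $\Phi=0$. A location is *found* once a point at that location has been uploaded. A finite approximation factor requires finding every occupied location. Taking $k$ occupied locations gives
$$L\ge k/r.\tag{8}$$

We may assume that the algorithm never uploads more than $L$ points in a round, since it can use free messages to count them in advance and give up. For a random input, we may also fix its randomness so that it still succeeds with probability at least $1/2$.

In both constructions below, the points are placed independently. After each round, we announce to all parties which locations have been found and which points lie at each of them. The announcements determine every distance that any party can evaluate, and hence they determine the next uploads. Conditionally on the announcements, the unannounced points remain independent, and each has its original distribution conditioned on the unfound locations.

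Let $w=\lfloor k/(r+1)\rfloor$. In both parts $k\ge r+1$, so $w\ge1$. There are $r+1$ *tiers*, numbered $0,\dots,r$, with $w$ locations in each.

*Part 1.* Let $B=(n/(6w))^{1/r}$. Since $w\le k/2$, we have $B\ge(n/k)^{1/r}/3$. If $B<2$, the claim follows from (8). Otherwise let $\sigma=\sum_{i=0}^rB^{-i}\le2$. Each machine holds one point, which lies at any given location of tier $i$ with probability $B^{-i}/(w\sigma)$.

Call round $t$ *typical* if, at its start, at most $w/2$ locations of tier $t-1$ have been found. In a typical round, an unannounced point lies in tier $i\ge t$ with conditional probability at most
$$\frac{wB^{-i}}{(w/2)B^{-(t-1)}}=2B^{t-1-i}.$$

For $i\in[r]$, let $U_i$ count the previously unannounced points of tier $i$ that are uploaded in typical rounds $t\le i$. Each round has at most $L$ uploads. So $U_i$ is stochastically dominated by a sum of independent Bernoulli variables with total mean at most $2L\sum_{j\ge1}B^{-j}\le4L/B$.

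Put $d=\lfloor w/2\rfloor+1$. Then
$$d\ge\frac{w+1}2\ge\frac k{4r}\ge\frac12\ln(2r).$$
Suppose that $L\le Bd/(4e^7)$. Then $\mathbb P[U_i\ge d]\le e^{-6d}\le(2r)^{-3}$. With probability at least $7/8$, we thus have $U_i\le w/2$ for all $i$. On this event, induction shows that every round is typical, and that at least $w/2$ locations of tier $r$ are unfound at the end.

A location of tier $r$ is empty with probability at most $\exp(-nB^{-r}/(2w))=e^{-3}$. By Markov's inequality, at least $w/2$ of them are empty with probability at most $2e^{-3}$. The success probability is therefore at most $1/8+2e^{-3}<1/2$, a contradiction. We conclude that
$$L>\frac{Bd}{4e^7}=\Omega\Big(\frac kr\Big(\frac nk\Big)^{1/r}\Big).$$

*Part 2.* Let $B=(m/6)^{1/r}\ge m^{1/r}/6$. By (8), we may again assume $B\ge2$, and we define $\sigma$ as before. Split the locations into $w$ *blocks*, each containing one location of every tier. Every machine holds one point in each block, which lies in tier $i$ with probability $B^{-i}/\sigma$. The block of each point is public, so distances within a machine reveal nothing. To reach size $n$, add publicly identified duplicates of a point on its own machine, and treat an upload of a duplicate as an upload of that point.

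A block is *on schedule* at the start of round $t$ if none of its locations of tier at least $t-1$ has been found. All blocks are on schedule at the start of round 1. An unannounced point of an on-schedule block has tier at least $t$ with conditional probability at most
$$\frac{\sum_{i=t}^rB^{-i}}{\sum_{i=t-1}^rB^{-i}}\le\frac1B .$$

A block can leave the schedule only through the upload of such a point. If it never leaves, its location of tier $r$ is unfound after round $r$. There are at most $rL$ uploads, so the expected number of found locations of tier $r$ is at most $rL/B$. The expected number of empty locations of tier $r$ is at most $w\exp(-mB^{-r}/2)=e^{-3}w$.

Success requires each of these $w$ locations to be found or empty. Hence $w/2\le rL/B+e^{-3}w$. Since $w\ge k/(4r)$, this gives $L=\Omega(km^{1/r}/r^2)$. ∎
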